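# MIDPOINTS AND SYMMETRY IN OT FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On spheres and product tori, the midpoint of a short chord projects onto the geodesic midpoint. This lets ambient and intrinsic optimal transport (OT) fields be compared at one base point. We determine every embedded manifold on which it happens. The two midpoints agree for all short pairs exactly when the manifold is a symmetric space whose geodesic symmetries extend to Euclidean isometries. In codimension $p$, agreement up to $o(d^{2p+2})$ at pair distance $d$ already forces this conclusion. The exponent is sharp in every dimension and codimension. Without a bound on codimension, no finite order restricts the metric: every compact Riemannian manifold has an isometric embedding whose midpoints agree to any prescribed order. Both results follow from a formula for the first nonzero term of the midpoint drift, which turns the question into one about holonomy. On the whole symmetric class we construct shared optimal couplings and obtain one exact midpoint field law.

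## 1 INTRODUCTION

OT flow matching moves paired samples along ambient chords (Lipman et al., 2023; Tong et al., 2024), while its Riemannian counterpart moves them along geodesics (Chen & Lipman, 2024). Anonymous (2026) computes the exact midpoint gap between the two velocity fields for circle arcs, spherical bands, and product tori. That computation needs both fields to be defined at the same point. In those examples they are, because projecting the chord midpoint gives the geodesic midpoint. On a general manifold, the same paper shows that the two points differ by $O(d^4)$. We call their difference the *midpoint drift*.

**On which manifolds does the drift vanish?** There is a familiar sufficient condition. Suppose a Euclidean isometry preserves the manifold and reverses every geodesic through $m$. It exchanges the endpoints of each geodesic centered at $m$, so the chord midpoint lies in the normal space at $m$. We prove the converse. If the drift vanishes for all short pairs, such an isometry exists at every point. We assume no homogeneity, compactness, analyticity, or sign of curvature.

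**How small can the drift be on other manifolds?** The answer depends on codimension. In codimension $p$, the drift can be $O(d^{2p+2})$ without vanishing, but a drift of $o(d^{2p+2})$ is identically zero. If the codimension may grow, every compact Riemannian manifold attains every finite order.

**What does this give for transport?** The theorem identifies the largest class of manifolds on which the two midpoint laws agree for every short coupling. Throughout this class, the field gap is determined by the gradient of a single chord-length function. The sphere and torus formulas are special cases.

## 2 RELATED WORK

**Projected and geodesic averages.** Projection-based interpolation is well studied as an approximation scheme (Wallner & Dyn, 2005; Gawlik & Leok, 2018). Agreement of extrinsic and intrinsic means under symmetry appears in Moakher (2002) and Bhattacharya & Patrangenaru (2003). Nielsen & Okamura (2026) give a point-symmetry criterion and a fourth-order obstruction for a different midpoint identity, involving dual affine connections. The sufficiency of symmetry is therefore a known idea. Our contribution is its necessity and the sharp order at which it becomes necessary.

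**Symmetric submanifolds.** Ferus (1980) relates parallel second fundamental form to invariance under reflection in the normal spaces. Ferus & Schirrmacher (1982) and Eschenburg et al. (2025) characterize that class through the shapes of geodesics. Our class is larger, since its symmetries may act nontrivially on normal vectors. Such symmetries were studied by Kowalski & Kulich (1987) and Carfagna D'Andrea et al. (1994). We derive them from a condition on midpoints alone. Our use of the Berger–Simons theorem resembles Szabó's (1981) treatment of Berwald metrics.

**Helical immersions.** One step of our proof concerns immersions whose geodesics are congruent helices. Sakamoto (1982; 1986) connected these to Blaschke manifolds and, in the minimal case, to harmonic manifolds. The compact case of that step can thus also be approached through the recent Blaschke theorem (OpenAI, 2026). We include a direct reduction to published theorems on harmonic manifolds, and use it only as an auxiliary lemma.

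**Flexible embeddings.** Our high-order embeddings use the spirals and implicit function method of Nash (1956). Gromov (1986, Section 3.1.5; 2022) prescribes the quartic form $\|\mathrm{II}(v,v)\|^2$ of $C^2$ isometric immersions. We apply the Nash–Gromov method to finitely many higher analogues of that form.

## 3 OBJECTS BEING COMPARED

Let $\mathcal M\subset\mathbb R^D$ be a connected $C^\infty$ submanifold without boundary, closed as a subset, with reach $\tau>0$. Its dimension is $n\ge1$ and its codimension is $p=D-n\ge1$. Write $\pi$ for nearest-point projection and $P_m$ for the orthogonal projector onto $T_m\mathcal M$. For $v\in T_m\mathcal M$, set

$$x_0=\exp_m(-v/2),\qquad x_1=\exp_m(v/2),\qquad c=\frac{x_0+x_1}{2},\qquad \eta(v)=\pi(c)-m. \tag{1}$$

The vector $\eta(v)$ is the midpoint drift. We write $v=d\xi$ with $\|\xi\|=1$.

**Chord data.** Regard the geodesic $\gamma_v(s)=\exp_m(sv)$ as a curve in $\mathbb R^D$. Define

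$$f_j(v)=\gamma_v^{(j)}(0),\qquad q_j(v)=\|f_j(v)\|^2,\qquad \Psi(v)=\tfrac12\|\exp_m v-m\|^2. \tag{2}$$

On each tangent space, $q_j$ is a homogeneous polynomial of degree $2j$. The first two are $q_1=\|v\|^2$ and $q_2=\|\mathrm{II}(v,v)\|^2$.

**Derivatives on the tangent bundle.** For a function $F$ on $T\mathcal M$, let $\partial F(v)$ be its gradient within the tangent space. Let $\nabla F(v)$ be its gradient in the base point, with $v$ moved by parallel transport. Its derivative along the geodesic flow is $XF(v)=\langle\nabla F(v),v\rangle$. We call $F$ *parallel* if $\nabla F=0$, that is, if parallel transport preserves it.

**Symmetry.** We call $\mathcal M$ *equivariantly symmetric* if, for each $m\in\mathcal M$, some isometry of $\mathbb R^D$ preserves $\mathcal M$, fixes $m$, and acts as $-I$ on $T_m\mathcal M$. Such a manifold is a Riemannian symmetric space.

## 4 EXACT MIDPOINTS AND THE ROLE OF CODIMENSION

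The drift detects the first form $q_k$ that is not parallel.

**Theorem 1 (Drift law).** *Let $k\ge2$ and suppose $q_1,\dots,q_{k-1}$ are parallel. Then*

$$\eta(d\xi)=\frac{(-1)^k d^{2k}}{4^k(2k)!}\,\mathcal Lq_k(\xi)+O(d^{2k+2}),\qquad \mathcal Lq=\nabla q-\tfrac12\,\partial(Xq). \tag{3}$$

*Moreover, $\mathcal Lq_k$ vanishes identically if and only if $q_k$ is parallel. Consequently, on any $\mathcal M$, the drift is $o(d^{2k})$ at every point and in every direction if and only if $q_1,\dots,q_k$ are parallel. In that case it is $O(d^{2k+2})$.*

Remainders are locally uniform. Since $q_1$ is always parallel, the fourth-order term on every manifold is $d^4\mathcal Lq_2(\xi)/384$. The proof works at higher orders because parallel terms of $\Psi$ contribute exactly zero to the tangential part of $c-m$, whatever the intrinsic curvature. Appendices B.1–B.2 give the details.

### 4.1 A FINITE ORDER THAT FORCES SYMMETRY

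**Theorem 2 (Midpoint rigidity).** *The following are equivalent.*

* *(a) $\eta(d\xi)=o(d^{2p+2})$ as $d\to0$, for every unit tangent vector $\xi$.*
* *(b) $\eta(v)=0$ whenever $\|v\|<\pi\tau$.*
* *(c) The chord function $\Psi$ is parallel.*
* *(d) $\mathcal M$ is equivariantly symmetric.*

*For every $n,p\ge1$, there is a manifold with $\eta(d\xi)=O(d^{2p+2})$ that fails these conditions.*

The main implication is from (a) to (d). Theorem 1 makes $q_1,\dots,q_{p+1}$ invariant under holonomy. Each irreducible factor of the universal cover is symmetric or has holonomy transitive on directions. In the second case, the first $p+2$ derivatives of a geodesic lie in a space of dimension $p+1$. This forces all geodesics of the factor to solve one linear differential equation, and the factor is again symmetric. A second dimension count extends the intrinsic symmetries to $\mathbb R^D$. Appendices B.3–B.5 prove the equivalences, and Appendix B.6 proves sharpness. Antipodal points on a sphere show that the range $\pi\tau$ in (b) is also sharp.

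### 4.2 EVERY COMPACT GEOMETRY ATTAINS EVERY FINITE ORDER

**Theorem 3 (High-order flexibility).** *Let $(\mathcal M,g)$ be a compact connected smooth Riemannian manifold without boundary, and let $K\ge1$. It has a smooth isometric embedding in some Euclidean space with $q_j(v)=\lambda_j\|v\|^{2j}$ for $1\le j\le K$, where the $\lambda_j$ are constants. For this embedding,*

$$\eta(d\xi)=O(d^{2K+2}).$$

Appendix B.7 adds small, rapidly turning coordinates to adjust one form at a time. If $g$ is not symmetric, Theorem 2 shows that any embedding with this drift has codimension at least $K$, and that no embedding has zero drift.

## 5 THE FIELD LAW ON THE FULL CLASS

Let $v$ be a random tangent vector with base point $m$, and let $\zeta$ be the law of the pair $(x_0,x_1)$ in Eq. (1). The ambient and intrinsic midpoint fields are $u(c)=\mathbb E[x_1-x_0\mid c]$ and $w(m)=\mathbb E[v\mid m]$.

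**Corollary 4 (Common-OT field law).** *Let $\mathcal M$ be equivariantly symmetric. Suppose that, almost surely, $\|v\|<\pi\tau$ and the geodesic in Eq. (1) is minimizing. Suppose also that $\zeta$ has finite cost and is optimal for both squared distances. Then the projected ambient midpoint law equals the intrinsic midpoint law, the midpoint determines its pair, and*

$$B_{1/2}^2:=\mathbb E\|P_mu(c)-w(m)\|^2=\mathbb E\big\|v-2\,\partial\Psi(v/2)\big\|^2. \tag{4}$$

*Such couplings exist near every point. For $o\in\mathcal M$ and $0<\lambda<1$, there is a ball $U$ about $o$ such that $T(x)=\exp_x(\lambda\log_xo)$ is optimal for both costs, for every source law on $U$.*

Appendix B.8 gives the proof.

**Manifolds with exact midpoints.** On a sphere of radius $r$, we have $\Psi(v)=r^2(1-\cos(\|v\|/r))$. Equation (4) then recovers the gap $d-2r\sin(d/2r)$ of Anonymous (2026), and adding these chord functions recovers the torus law. On $SO(N)$ with the Frobenius metric and $v=mA$, the gap is $\|A-2\sinh(A/2)\|_F$. The class also contains Grassmannians embedded as projectors. It contains circular helices as well, although their second fundamental form is not parallel.

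**Manifolds with fourth-order drift.** Every hypersurface that is not equivariantly symmetric has drift of order exactly four somewhere. This includes ring tori and nonspherical ellipsoids. Homogeneity is also insufficient: the Stiefel manifold of orthonormal $r$-frames in $\mathbb R^N$ has fourth-order drift whenever $2\le r<N$ (Appendix B.9).

## 6 IMPLICATIONS AND SCOPE

Dirac endpoint laws show that agreement of the midpoint laws for all short transports requires zero drift. By Theorem 2, the exact comparison at a common midpoint therefore extends, for all short pairs, precisely to the equivariantly symmetric manifolds. By Theorem 3, a high observed order of agreement says nothing about the intrinsic metric unless the codimension is controlled.

The rigidity theorem concerns all short pairs on a complete smooth manifold. Particular couplings on other manifolds can still have coincident midpoints, as the ellipsoid rings of Anonymous (2026) do. Equation (4) assumes a shared optimal coupling, which symmetry does not supply for arbitrary endpoint laws. Our sharpness examples are noncompact, and we do not determine the least ambient dimension in Theorem 3.

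## AI USE STATEMENT

An AI model produced this paper. Its results rest on the proofs below and the cited theorems. No numerical experiments were run.

## A NOTATION AND CITED RESULTS

| Symbol | Meaning |
|---|---|
| $n,p,\tau$ | Dimension, codimension, and reach |
| $m,c,\eta$ | Geodesic midpoint, chord midpoint, and drift |
| $f_j,q_j$ | Ambient derivative of a geodesic and its squared norm |
| $\Psi$ | Half the squared chord length |
| $\Psi_k$ | The polynomial $\sum_{j=1}^k(-1)^{j-1}q_j/(2j)!$ |
| $\partial,\nabla,X$ | Fiber gradient, base gradient, and geodesic-flow derivative |

Beyond textbook facts, we use four groups of results.

**Reach** (Federer, 1959, Theorems 4.8 and 4.18). If $\nu$ is normal at $m$ and $\|\nu\|<\tau$, then $\pi(m+\nu)=m$. A closed submanifold has reach at least $\tau$ exactly when $\operatorname{dist}(y-x,T_x\mathcal M)\le\|y-x\|^2/(2\tau)$ for all its points $x,y$. In particular, unit-speed geodesics satisfy $\|\gamma''\|\le1/\tau$.

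**Holonomy** (de Rham, 1952; Berger, 1955; Simons, 1962). A complete simply connected Riemannian manifold is a product of a Euclidean space and irreducible factors. Its holonomy group is the product of theirs. Each irreducible factor is a symmetric space or has holonomy transitive on its unit tangent sphere.

**Harmonic manifolds.** A manifold is harmonic if its volume density in geodesic polar coordinates depends only on the radius. A compact simply connected harmonic manifold is a symmetric space of rank one (Szabó, 1990). A complete, noncompact, simply connected harmonic manifold whose density grows at most polynomially is flat (Ranjan & Shah, 2002).

**Nash–Moser theorem** (Hamilton, 1982, Part III, Theorem 1.1.3). A smooth tame map between tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses. Spaces of smooth sections over a compact manifold are tame, and smooth nonlinear differential operators between them are smooth tame maps (ibid., Part II).

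## B PROOFS

### B.1 TWO IDENTITIES ALONG GEODESICS

Both lemmas also hold for isometric immersions.

**Lemma 5 (Gram entries).** *Suppose $q_1,\dots,q_{k-1}$ are constant along geodesics. For $a,b\ge1$ with $a+b\le2k$,*

$$\langle f_a,f_b\rangle=\begin{cases}0,&a+b\text{ odd},\\(-1)^{a-j}q_j,&a+b=2j.\end{cases} \tag{5}$$

*Hence $\Psi=\Psi_k+O(\|v\|^{2k+1})$.*

*Proof.* We use induction on $N=a+b$. The case $N=2$ is the definition of $q_1$. If Eq. (5) holds at level $N<2k$, the entries at that level are constant along geodesics. Differentiation gives $\langle f_{a+1},f_b\rangle=-\langle f_a,f_{b+1}\rangle$, so the entries at level $N+1$ alternate in sign. If $N+1$ is odd, symmetry of the inner product makes them zero. If $N+1=2j$, the middle entry is $q_j$.

For the last claim, expand $\frac12\|\sum_{a\ge1}f_a/a!\|^2$ and use $\sum_{a=1}^{2j-1}(-1)^a\binom{2j}{a}=-2$. □

**Lemma 6 (Parallel functions).** *If $F$ is smooth and parallel, then for nearby $x,y$,*

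$$\operatorname{grad}_x\,[F(\log_xy)]=-\partial F(\log_xy). \tag{6}$$

*If $\Psi$ is parallel, then for every $v\in T_m\mathcal M$,*

$$P_m(\exp_mv-m)=\partial\Psi(v). \tag{7}$$

*Proof.* Vary $\gamma=\gamma_v$ through geodesics, with Jacobi field $J$. For any smooth $F$, the variation of $F(\gamma'(0))$ is

$$\langle\nabla F(v),J(0)\rangle+\langle\partial F(v),D_sJ(0)\rangle. \tag{8}$$

Suppose $F$ is parallel. The first term vanishes, and $Z(s)=\partial F(\gamma'(s))$ is a parallel vector field along $\gamma$. The function $F$ is invariant under holonomy, and curvature operators lie in the holonomy algebra. Thus $\langle Z,R(a,b)\gamma'\rangle=0$ for all tangent vectors $a,b$.

The Jacobi equation now gives $\langle Z,J\rangle''=0$. If $J(1)=0$, the affine function $\langle Z,J\rangle$ has slope $-\langle Z(0),J(0)\rangle$. Hence Eq. (8) equals $-\langle\partial F(v),J(0)\rangle$, which proves Eq. (6).

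For $F=\Psi$, direct differentiation shows that the same variation equals $-\langle\exp_mv-m,J(0)\rangle$. When the endpoints are not conjugate, $J(0)$ is arbitrary, and Eq. (7) follows. Such $v$ are dense, so Eq. (7) holds everywhere by continuity. □

### B.2 THE DRIFT LAW

We prove Theorem 1. Put $Q=(-1)^{k-1}q_k/(2k)!$. Lemma 5 gives

$$\Psi-\Psi_{k-1}=Q+Q^++O(\|v\|^{2k+2}),$$

where $Q^+$ is homogeneous of degree $2k+1$.

Reversing a geodesic segment replaces $sv$ by $-s\gamma_v'(s)$. This preserves $\Psi$. It also preserves $\Psi_{k-1}$, which is even and parallel. Comparing coefficients of $s^{2k+1}$ gives $Q^+=XQ-Q^+$. Therefore $Q^+=\frac12XQ$.

Now fix $y=\exp_mv$ and differentiate $\frac12\|y-x\|^2=\Psi(\log_xy)$ at $x=m$. The left side has gradient $-P_m(y-m)$. On the right, apply Eq. (6) to $\Psi_{k-1}$ and Eq. (8) to the remainder. For $J(1)=0$, the Jacobi equation gives $D_sJ(0)=-J(0)+O(\|v\|^2\|J(0)\|)$. We obtain

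$$P_m(\exp_mv-m)=\partial\Psi_k(v)+\big(\tfrac12\partial(XQ)-\nabla Q\big)(v)+O(\|v\|^{2k+1}).$$

The polynomial $\partial\Psi_k$ is odd. Comparing homogeneous terms yields

$$\begin{aligned}
P_mf_{2j-1}&=\frac{(-1)^{j-1}}{2j}\,\partial q_j&&(j\le k),\\
P_mf_{2j}&=0&&(j<k),\\
P_mf_{2k}&=(-1)^k\mathcal Lq_k.
\end{aligned} \tag{9}$$

The Taylor expansion of $c-m$ contains only the even terms $d^{2j}f_{2j}(\xi)/(4^j(2j)!)$. So $P_m(c-m)$ has the expansion on the right of Eq. (3).

Let $\nu$ be the normal part of $c-m$. For small $d$ we have $\pi(m+\nu)=m$. On the segment from $m+\nu$ to $c$, we have $D\pi=P_m+O(d^2)$. Hence

$$\eta=P_m(c-m)+O\big(d^2\|P_m(c-m)\|\big),$$

which proves Eq. (3).

Since $Xq_k$ has degree $2k+1$, Euler's identity gives

$$\langle\mathcal Lq_k(v),v\rangle=-\frac{2k-1}{2}\,Xq_k(v).$$

If $\mathcal Lq_k\equiv0$, then $Xq_k\equiv0$, and so $\nabla q_k\equiv0$. The converse is immediate. The remaining assertions follow by induction on $k$, starting from the parallel form $q_1$. □

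### B.3 THE UNIVERSAL COVER IS SYMMETRIC

We first isolate the step about congruent geodesics.

**Lemma 7 (Auxiliary helical case).** *Let $L$ be complete and simply connected, of dimension $l\ge2$, and isometrically immersed in $\mathbb R^D$. Suppose its unit-speed geodesics satisfy*

$$\gamma_\xi(s)=\gamma_\xi(0)+\Phi(\xi)z(s).$$

*Here $\Phi$ is a smooth real matrix function with $\Phi^T\Phi$ constant. The fixed vector function $z$ is entire of exponential type, and is real and $O(|s|)$ on the real axis. Then $L$ is a symmetric space.*

*Proof.* We show that $L$ is harmonic. Every Jacobi field orthogonal to $\gamma_\xi'$ comes from a variation through unit-speed geodesics. As an $\mathbb R^D$-valued function, it is therefore a constant vector plus a constant matrix times $z(s)$. In particular, it is entire of exponential type.

Let the columns of the $D\times(l-1)$ matrix $E(s)$ be a parallel orthonormal frame of the complement of $\gamma_\xi'$ in $TL$. In this frame, let $A,B$ be the Jacobi matrices with

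$$A(0)=0,\quad A'(0)=I,\qquad B(0)=I,\quad B'(0)=0.$$

The fundamental matrix of the Jacobi equation is symplectic. Thus $AB^T=BA^T$ and $A'B^T-B'A^T=I$. The matrices $Y=EA$ and $W=EB$ are entire. The two identities show that

$$\Pi:=EE^T=Y'W^T-W'Y^T$$

also extends to an entire function.

The chord function of $L$ is $\psi(\|v\|)$, where $\psi=\frac12z^T\Phi^T\Phi z$. It is parallel. By Eq. (7), the component of $\gamma_\xi(s)-\gamma_\xi(0)$ tangent to $L$ at the initial point is $\psi'(s)\xi$ for $s>0$. Differentiating in $\xi$ gives $E(0)^TE(s)A(s)=\psi'(s)I$.

Put $\Theta_\xi=\det(Y^TY)$, which equals $(\det A)^2$ on the real axis. Taking squared determinants gives

$$\Theta_\xi(s)\,\det\big(E(0)^T\Pi(s)E(0)\big)=\psi'(s)^{2l-2}. \tag{10}$$

All three functions are entire, so Eq. (10) holds on $\mathbb C$. Every complex zero of $\Theta_\xi$ therefore lies in the fixed discrete zero set of $\psi'$.

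The function $\Theta_\xi$ depends continuously on $\xi$, locally uniformly in $s$. By the argument principle, its multiplicity at each point of that set is locally constant in $\xi$. The unit tangent bundle is connected, so all the $\Theta_\xi$ have the same zeros with the same multiplicities. Hadamard's factorization theorem gives $\Theta_\xi/\Theta_{\xi'}=e^{\alpha+\beta s}$. Both functions equal $s^{2l-2}(1+O(s^2))$ near zero, so the ratio is one.

The volume density $\sqrt{\Theta_\xi(s)}$ is thus independent of $\xi$. It grows at most polynomially because $Y(s)=O(|s|)$. The two theorems on harmonic manifolds in Appendix A show that $L$ is symmetric. □

Now assume Theorem 2(a), and put $k=p+1$. By Theorem 1, the forms $q_1,\dots,q_k$ are parallel. We may therefore use Lemma 5 and Eq. (9) with $k+1$ in place of $k$.

Let $f:\widetilde{\mathcal M}\to\mathbb R^D$ be the induced immersion of the universal cover. The cover is complete because $\mathcal M$ is closed. By the holonomy theorem, it suffices to treat a factor $L$ of dimension at least two with transitive holonomy. Write $\widetilde{\mathcal M}=L\times L'$, and identify $L$ with a totally geodesic slice.

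**The derivatives lie in a space of dimension $p+1$.** Split a tangent vector as $(v,v')$. Transitivity and evenness of $q_j$ give, for $j\le k$,

$$q_j(v,0)=\lambda_j\|v\|^{2j},\qquad q_j(v,v')=q_j(-v,v')=q_j(v,-v'),$$

with constants $\lambda_j$. Hence $\partial q_j(v,0)$ is a multiple of $(v,0)$.

Let $\gamma$ be a unit-speed geodesic of $L$. Since $k+1\le2k$, Eq. (9) shows that

$$\gamma'(s),\dots,\gamma^{(k+1)}(s)\ \in\ \mathbb R\gamma'(s)\oplus N_{\gamma(s)}\mathcal M. \tag{11}$$

This space has dimension $p+1=k$. By Lemma 5, the products $\langle\gamma^{(a)},\gamma^{(b)}\rangle$ with $a+b\le2k+1$ are independent of both $s$ and $\gamma$.

**All geodesics solve one equation.** Let $r\le k$ be maximal such that $\gamma',\dots,\gamma^{(r)}$ are linearly independent. The Gram entries determine $r$, so it is the same for all $s$ and $\gamma$. The vector $\gamma^{(r+1)}$ lies in the span of these derivatives. For $r<k$ this follows from maximality, and for $r=k$ it follows from Eq. (11). Its coefficients are determined by Gram entries with $a+b\le2r+1$.

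The matrix $\Phi=(\gamma',\dots,\gamma^{(r)})$ therefore satisfies $\Phi'=\Phi C$ and $\Phi^T\Phi=G$, with the same constant matrices $C$ and $G>0$ for every geodesic. Differentiating gives $C^TG+GC=0$, so $e^{sC}$ is bounded for real $s$. Thus

$$\gamma(s)=\gamma(0)+\Phi(0)\int_0^se^{tC}e_1\,dt,$$

and Lemma 7 applies. Every factor is symmetric, and so is $\widetilde{\mathcal M}$.

### B.4 THE SYMMETRIES EXTEND TO THE AMBIENT SPACE

Keep the assumptions of Appendix B.3. Let $\sigma$ be the geodesic symmetry at $o\in\widetilde{\mathcal M}$, and set $\hat f=f\circ\sigma$.

The functions $\Psi_k$ and $\Psi_k\circ d\sigma$ are parallel. They agree on $T_o\widetilde{\mathcal M}$, so they agree everywhere. Lemma 5 gives $\Psi=\Psi_k+O(\|v\|^{2k+2})$. Therefore

$$\|f(x)-f(y)\|^2-\|\hat f(x)-\hat f(y)\|^2=O\big(\operatorname{dist}(x,y)^{2k+2}\big).$$

Write $f_\alpha$ for partial derivatives in local coordinates, where $\alpha$ is a multi-index. Taking mixed derivatives on the diagonal gives

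$$\langle f_\alpha,f_\beta\rangle=\langle\hat f_\alpha,\hat f_\beta\rangle,\qquad|\alpha|,|\beta|\ge1,\quad|\alpha|+|\beta|\le2k+1. \tag{12}$$

**The osculating spaces stabilize.** Let $O_j(x)$ be the span of the $f_\alpha(x)$ with $1\le|\alpha|\le j$. This space does not depend on the coordinates. The corresponding space for $\hat f$ is $O_j(\sigma x)$. By Eq. (12), $\dim O_j(x)=\dim O_j(\sigma x)$ for $j\le k$. Any two points are exchanged by some geodesic symmetry, so these dimensions are constant.

If $O_1\subset\dots\subset O_k$ is strictly increasing, then $\dim O_k\ge n+k-1=D$, and hence $O_{k+1}=O_k$. In every case there is an $r\le k$ with $O_{r+1}=O_r$ everywhere. The bundle $O_r$ is then closed under differentiation, so it is a fixed subspace $V\subset\mathbb R^D$.

**The two immersions are congruent.** By Eq. (12), there is a unique orthogonal map $U(x):V\to V$ with $Uf_\alpha=\hat f_\alpha$ for $1\le|\alpha|\le r$. It is smooth in $x$. For $|\alpha|=r+1$ and $1\le|\beta|\le r$, Eq. (12) gives

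$$\langle Uf_\alpha,\hat f_\beta\rangle=\langle f_\alpha,f_\beta\rangle=\langle\hat f_\alpha,\hat f_\beta\rangle.$$

The $\hat f_\beta$ span $V$, so $Uf_\alpha=\hat f_\alpha$ also holds for $|\alpha|=r+1$.

Differentiating the identities with $|\alpha|\le r$ now shows that every derivative of $U$ annihilates $V$. Thus $U$ is constant, and $f\circ\sigma=Uf+b$ after extending $U$ by the identity on $V^\perp$. The isometry $y\mapsto Uy+b$ preserves $\mathcal M$, fixes $f(o)$, and reverses its tangent space. This proves (a)⇒(d).

### B.5 THE REMAINING IMPLICATIONS

**(d)⇒(c).** In a symmetric space, parallel transport along a geodesic segment is the differential of a product of two geodesic symmetries. Here these are restrictions of Euclidean isometries, so they preserve $\Psi$. Hence $\nabla\Psi=0$.

**(c)⇒(b).** Reversal and parallel transport give $\Psi(v)=\Psi(-\gamma_v'(1))=\Psi(-v)$. Thus $\partial\Psi$ is odd, and Eq. (7) gives $P_m(c-m)=0$.

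If $\tau=\infty$, geodesics are straight and $c=m$. Otherwise, let $\gamma=\gamma_\xi$. The angle between $\gamma'(s)$ and $\gamma'(-s)$ is at most $2s/\tau$. For $d<\pi\tau$,

$$\|c-m\|\le\frac12\int_0^{d/2}\|\gamma'(s)-\gamma'(-s)\|\,ds\le\tau\Big(1-\cos\frac{d}{2\tau}\Big)<\tau.$$

Therefore $\pi(c)=m$.

The implication (b)⇒(a) is immediate. This proves the equivalences in Theorem 2. □

### B.6 SHARPNESS OF THE EXPONENT

Choose a smooth, nonzero, compactly supported function $\beta\ge0$ on $\mathbb R$ with $\int\beta\le1/2$. Put $\kappa_1=\dots=\kappa_{p-1}=1$. Set $\kappa_p=\beta$ if $p$ is odd, and $\kappa_p=1+\beta$ if $p$ is even. In $\mathbb R^{p+1}$, solve the Frenet system

$$\gamma'=e_1,\qquad e_i'=-\kappa_{i-1}e_{i-1}+\kappa_ie_{i+1},\qquad\kappa_0=\kappa_{p+1}=0,$$

with an orthonormal initial frame.

The vector $a=\sum_{i\text{ odd}}e_i$ satisfies $\|a'\|=\beta$ and $\langle e_1,a\rangle=1$. Hence $\langle\gamma'(s),a(0)\rangle\ge1/2$ for all $s$. The curve is therefore properly embedded, and its chord lengths are at least a fixed multiple of its arc lengths. Its curvature is bounded, so Federer's criterion gives positive reach.

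For $j\le p$, the derivative $\gamma^{(j)}$ is $e_j$ plus a constant combination of $e_1,\dots,e_{j-1}$. The next derivative is $\kappa_pe_{p+1}$ plus a constant combination of $e_1,\dots,e_p$. On unit vectors, $q_1,\dots,q_p$ are thus constant, while $q_{p+1}=\text{const}+\kappa_p^2$ is not.

On $\mathcal M=\gamma(\mathbb R)\times\mathbb R^{n-1}$, the first nonparallel form is again $q_{p+1}$. By Theorem 1, the drift is $O(d^{2p+2})$, with a nonzero coefficient at that order somewhere. □

### B.7 EMBEDDINGS WITH ARBITRARILY HIGH ORDER

We prove Theorem 3. Let $X$ be the geodesic-flow derivative of the given metric $g$. For any smooth map $f:\mathcal M\to\mathbb R^N$, define

$$q_j(f)=\|X^jf\|^2,\qquad\mathcal Q_k(f)=(q_1(f),\dots,q_k(f)).$$

These forms agree with Eq. (2) when $f$ is isometric. They add under orthogonal direct sums of maps.

Call $f$ *free* if its partial derivatives of orders $1,\dots,2K$ are linearly independent at each point. This condition is open and survives the addition of coordinates. A free embedding exists: take all monomials of degree at most $2K$ in the coordinates of any embedding.

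**Small errors can be corrected.** Let $f$ be free and $k\le K$. For a variation $h$, put $b_i=\langle X^if,h\rangle$. The product rule gives

$$Dq_j(f)h=2\langle X^jf,X^jh\rangle=2\sum_{i=0}^j(-1)^i\binom jiX^{j-i}b_{j+i}. \tag{13}$$

The last term is $2(-1)^jb_{2j}$, and every other term has a smaller index. To prescribe $D\mathcal Q_k(f)h$, set the odd $b_i$ to zero and solve successively for $b_2,b_4,\dots,b_{2k}$.

In normal coordinates, freeness shows that the pointwise linear map $h\mapsto(b_1,\dots,b_{2k})$ is onto the tuples of homogeneous polynomials of these degrees. Take its least-norm right inverse. This gives a right inverse of $D\mathcal Q_k(f)$ that is a smooth differential operator in $f$ and the prescribed data. By the Nash–Moser theorem, $\mathcal Q_k$ maps each $C^\infty$ neighborhood of $f$ onto a neighborhood of $\mathcal Q_k(f)$.

**A decomposition into powers.** Let $P$ be a smooth field of homogeneous polynomials of degree $2k$. We claim that, for all large constants $C$,

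$$C\|v\|^{2k}-P(v)=\sum_ia_i^2\,d\varphi_i(v)^{2k} \tag{14}$$

with finitely many smooth functions $a_i,\varphi_i$ on $\mathcal M$.

Fix a point. The $2k$-th powers of linear forms span the homogeneous polynomials of degree $2k$. The polynomial $\|v\|^{2k}$ is a positive multiple of the spherical average of $\langle v,\omega\rangle^{2k}$. Every nonzero linear functional that is nonnegative on all these powers is therefore positive on $\|v\|^{2k}$. So $\|v\|^{2k}$ lies in the interior of the cone they generate.

Subtracting a small positive combination of a basis of powers leaves it in the cone. Hence $\|v\|^{2k}=\sum\theta_i\ell_i^{2k}$, with all $\theta_i>0$ and a basis among the $\ell_i^{2k}$. Choose functions with $d\varphi_i=\ell_i$ at the point. On a small neighborhood, $\|v\|^{2k}$ is a combination of the $d\varphi_i^{2k}$ with smooth coefficients bounded below by a positive number. There $P$ is a combination with smooth bounded coefficients. Taking square roots gives Eq. (14) locally for all large $C$. A finite partition of unity of the form $\sum\chi^2=1$ gives it globally.

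**Induction on the order.** Suppose $f$ is a free embedding with $q_j(f)=\lambda_j\|v\|^{2j}$ for $j<k$. For $k=1$, any free embedding qualifies. Apply Eq. (14) to $P=q_k(f)$, with $C>0$, and define the spirals

$$h_\varepsilon=\big(\varepsilon^ka_i\,e^{\sqrt{-1}\,\varphi_i/\varepsilon}\big)_i,$$

identifying $\mathbb C$ with $\mathbb R^2$. The oscillating factors cancel in squared norms:

$$q_j(h_\varepsilon)=\varepsilon^{2(k-j)}\sum_i\big|(\varepsilon X+\sqrt{-1}\,X\varphi_i)^ja_i\big|^2.$$

For $j\le k$, this is a polynomial in $\varepsilon$ with smooth coefficients. As $\varepsilon\to0$, it tends in $C^\infty$ to zero for $j<k$, and to $C\|v\|^{2k}-q_k(f)$ for $j=k$.

Put $\lambda_k=C$ and $\mathcal T=(\lambda_j\|v\|^{2j})_{j\le k}$. Then $\mathcal T-\mathcal Q_k(h_\varepsilon)\to\mathcal Q_k(f)$ in $C^\infty$. For small $\varepsilon$, the correction step gives a free embedding $f_\varepsilon$ near $f$ with $\mathcal Q_k(f_\varepsilon)=\mathcal T-\mathcal Q_k(h_\varepsilon)$. The direct sum $(f_\varepsilon,h_\varepsilon)$ is a free embedding with $\mathcal Q_k=\mathcal T$.

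After step $K$, rescale by $\lambda_1^{-1/2}$ to make the embedding isometric. The forms $q_1,\dots,q_K$ are parallel, and Theorem 1 gives the drift bound. □

### B.8 THE FIELD LAW AND SHARED COUPLINGS

We prove Corollary 4. Theorem 2 gives $\pi(c)=m$ almost surely, so the midpoint laws agree.

Identification of the pair is the standard noncrossing argument (Villani, 2009, Chapters 7–8). Take two pairs in the support of $\zeta$, with a common midpoint and velocities $v,v'$. Cyclical monotonicity for the intrinsic cost and the triangle inequality give

$$\|v\|^2+\|v'\|^2\le d_{\mathcal M}(x_0,x_1')^2+d_{\mathcal M}(x_0',x_1)^2\le\tfrac12(\|v\|+\|v'\|)^2.$$

Equality must hold throughout. Thus $\|v\|=\|v'\|$, and the broken path from $x_0$ through $m$ to $x_1'$ is minimizing. It has no corner, so $v=v'$.

Both $m$ and $c$ therefore determine the pair. It follows that $w(m)=v$ and $u(c)=x_1-x_0$. Equation (7) and the oddness of $\partial\Psi$ give $P_m(x_1-x_0)=2\,\partial\Psi(v/2)$. This proves Eq. (4).

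For the existence claim, let $F$ be either $\Psi$ or $\frac12\|v\|^2$. Then $F(\log_xy)$ is half the corresponding squared distance. Put

$$H(x,y)=F(\log_xy)-\lambda^{-1}F(\lambda\log_xo).$$

Both $F$ and $v\mapsto\lambda^{-1}F(\lambda v)$ are parallel. By Eq. (6),

$$\operatorname{grad}_xH=-\partial F(\log_xy)+\partial F(\lambda\log_xo),$$

which vanishes when $y=T(x)$.

In normal coordinates at $o$, the Hessian of $H$ in $x$ at $(o,o)$ is $(1-\lambda)I$. Choose a small normal ball $U$ on which $H(\cdot,y)$ is convex for every $y\in U$ and both choices of $F$. In these coordinates $T(x)=(1-\lambda)x$, so $T$ is injective and $T(U)\subset U$. Convexity gives

$$H(x,y)\ge H(T^{-1}y,y),\qquad x\in U,\quad y\in T(U).$$

Integrate this against any coupling of a law $\mu_0$ on $U$ with $T_\#\mu_0$. The second term of $H$ depends only on the first marginal. Hence $T$ is optimal for both costs. Shrinking $U$ ensures the length conditions in the corollary. □

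### B.9 STIEFEL MANIFOLDS

On $\{Y\in\mathbb R^{N\times r}:Y^TY=I\}$, geodesics satisfy $Y''=-YS$ with $S=Y'^TY'$ (Edelman et al., 1998). Write $Y'=YA+B$, where $A$ is skew and $Y^TB=0$. Then $S=-A^2+B^TB$ and $S'=[A,S]=[A,B^TB]$. Two further derivatives of the geodesic equation give

$$(I-YY^T)Y^{(4)}=-2B[A,B^TB].$$

For $2\le r<N$, choose $A=e_1e_2^T-e_2e_1^T$ and $B=be_1^T$, with $b$ a unit vector orthogonal to the columns of $Y$. The right side equals $2be_2^T\ne0$. The map $I-YY^T$ annihilates all normal vectors, so $Y^{(4)}$ has a nonzero tangent component. By Eqs. (9) and (3), the drift in this direction has order exactly four. □
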